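# Granger-faithfulness and missing observations in network reconstruction: a sharp entropy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstruction of a dynamic network from Wiener filters relies on faithfulness: a filter coefficient should vanish only when the graph forces it to. Dimovska and Materassi showed that the unfaithful systems have measure zero when there are no algebraic loops and each test uses the entire past of every node. In this article we allow algebraic loops and tests conditioned on arbitrary sets of samples, of which there are uncountably many. For a class with $d$ parameters and memory rate below $r$, and a family of conditioning sets with entropy $h$, we prove that the unfaithful systems have Hausdorff dimension at most $d-1+h/(2\log(1/r))$. They have measure zero when $r\le e^{-h/2}$. Both the dimension and the threshold are attained on every graph that has a link. In particular, if the past samples of a node with an outgoing link can be lost arbitrarily, then almost every system is faithful for the resulting tests if and only if $r\le 1/\sqrt2$. Above this value there is an open set of unfaithful systems.

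## I. Introduction

In economics, neuroscience and networked control, the links of a network often have to be inferred from recorded time series. Granger causality [2] and methods based on Wiener filtering [3] discard a link when one process does not help to estimate another, given further observations. Such a decision can be wrong if different influences cancel. The assumption that excludes these cancellations is called faithfulness.

The usual justification for the assumption is that it holds for almost all parameters. This is classical for Gaussian and discrete Bayesian networks [4], [5]. It has been extended to exponential families, for which the faithful parameters are also open and dense [6], although nearly unfaithful parameters can occupy a large volume [7].

For dynamic networks, Dimovska and Materassi [1] introduced Granger-faithfulness and gave a zero-measure theorem for rational networks without algebraic loops. Their tests condition on the whole past and on part of the present. Reiter et al. [8] treat conditioning on entire processes in autoregressions with an acyclic process graph. González-Pérez [9] treats finite conditioning sets in VARMA models with acyclic instantaneous effects.

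Each of these results concerns at most countably many tests, so one null set can be discarded for each test. However, sensors lose packets and run at unrelated rates, and the possible records form an uncountable family. The same difficulty arises with finite records if a single detection threshold has to serve for all of them.

As a first contribution, we bound the Hausdorff dimension of the set of systems that are unfaithful for at least one conditioning set in an arbitrary family. The bound compares the entropy of the family with the rate at which the network forgets. Its zero-entropy case already extends the theorem of [1] to hidden nodes, algebraic loops and all multirate sampling schedules simultaneously.

As a second contribution, we show that the bound is attained and that the zero-measure conclusion fails beyond the stated threshold. The failure persists under perturbation of all the parameters. It also follows that faithfulness for finite conditioning sets does not hold on an open dense set, in contrast with the static case.

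The proofs adapt several known ideas. We use the exponential conjugation of Combes and Thomas [10], the decomposition of an analytic zero set by order of vanishing [11], and the blender mechanism of Bonatti and Díaz [12]. Kar, Sinopoli and Moura [13] and Censi [14] observed that packet losses give Kalman error covariances a fractal structure. We are not aware of earlier work connecting this structure to faithfulness.

Section II introduces the model. Section III gives an example in which missing samples destroy faithfulness. Section IV contains the dimension bound, and Section V shows that it is sharp. Complete proofs are in the Appendix.

## II. Background and Problem Statement

We use the parameterized Linear Dynamic Influence Models (LDIMs) of [1], without requiring them to be recursive. Let $G=(V,E_1,E_2)$ be a graph on $V=\{1,\dots,n\}$ with no self-loops. The disjoint sets $E_1$ and $E_2$ contain the single-headed links, which may have a direct feedthrough, and the double-headed links, which are strictly causal. Cycles of either kind are allowed.

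**Definition 1 (Parameterized LDIM).** An LDIM on $G$ is a system
$$y=H(z)y+F(z)u,$$
where $u$ is zero-mean white noise with identity covariance, $F$ is diagonal, and $H_{ji}=0$ unless $(i,j)$ is a link. The remaining entries are
$$H_{ji}=N_{ji}/D_{ji},\qquad F_j=N_j/D_j .$$
Each numerator and denominator is a real polynomial in $z^{-1}$ with a prescribed degree bound of at least one. Denominators have constant term $1$, and $N_{ji}$ has constant term $0$ for $(i,j)\in E_2$. The other coefficients form the parameter $\theta\in\mathbb R^d$.

The parameter is *admissible* if:

- every $N_j$ has a nonzero constant term;
- all zeros of $D_{ji}$, $D_j$ and $N_j$ lie in $|z|<1$;
- $\det(I-H(z))\ne0$ for $1\le|z|\le\infty$.

The admissible parameters form an open set $\Theta$. For $\theta\in\Theta$ we take the stationary solution $y$ and write
$$A(z)=F(z)^{-1}(I-H(z)),\qquad K(z)=A(1/z)^{\top}A(z).$$
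Then $K$ is the inverse of the power spectral density of $y$.

**Definition 2 (Memory rate).** Let $0<r<1$. A parameter $\theta\in\Theta$ has *memory rate below $r$*, written $\theta\in\Theta_r$, if the zeros of all $D_{ji}$ and $N_j$ lie in $|z|<r$, and the Hermitian part of $K(z)$ is positive definite for $r\le|z|\le1/r$.

For instance, a single node with $F=1/(1-\alpha z^{-1})$ belongs to $\Theta_r$ exactly when $|\alpha|<r$. The sets $\Theta_r$ are nonempty, open and increasing in $r$. Compactness and positivity of $K$ on the unit circle give
$$\Theta_r=\bigcup_{r'<r}\Theta_{r'},\qquad \Theta=\bigcup_{r<1}\Theta_r. \tag{1}$$

### Problem Statement: Faithfulness under Missing Observations

**Given a family of conditioning sets, determine the size of the set of parameters in $\Theta_r$ for which at least one member of the family hides a dependence allowed by the graph.**

### A. Unrolled graphs associated with LDIMs

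A *sample* is a pair $a=(i,t)\in V\times\mathbb Z$. We write $t_a=t$ and $y_a=y_i(t)$. An *observation pattern* is any set $C$ of samples.

**Definition 3 (Unrolled graph).** Put $\delta_{ji}=0$ if $(i,j)\in E_1$, put $\delta_{ji}=1$ if $(i,j)\in E_2$ or $i=j$, and put $\delta_{ji}=\infty$ otherwise. The graph $\Gamma$ on $V\times\mathbb Z$ has an arrow $(i,s)\to(j,t)$ when $t-s\ge\delta_{ji}$. An arrow with $i=j$ is a *self-arrow*.

Self-arrows represent the memory of the noise. A walk may traverse arrows in either direction and may repeat vertices. An interior position of a walk is a *collider* if both of its arrows point into it, and a *fork* if both point out of it.

**Definition 4 (D-connection).** Distinct samples $a,b\notin C$ are *$d$-connected given $C$* if some finite walk between them has all its colliders in $C$ and all its other positions outside $C$.

This is the walk form of the usual definition [15]. A collider that only has a descendant in $C$ is handled by walking down to the first such descendant and back.

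### B. Projection operators on observation patterns

For $a,b\notin C$, let $f_C(a,b;\theta)$ be the covariance of the residuals of $y_a$ and $y_b$ after projection on the closed span of $\{y_c:c\in C\}$. In the Wiener filter that estimates $y_a$ from $C\cup\{b\}$, the coefficient of $y_b$ is $f_C(a,b)/f_C(b,b)$. Thus Wiener separation is the vanishing of $f_C(a,b)$.

We identify a transfer matrix with its convolution operator on $\ell^2(V\times\mathbb Z)$. The covariance operator of $y$ is bounded and has the bounded inverse $K=A^\top A$. If $U$ is the complement of $C$, the Schur complement formula gives
$$f_C(a,b;\theta)=\big[(K_{UU})^{-1}\big]_{ab}. \tag{2}$$

## III. Loss of faithfulness caused by missing observations

Consider the two-node system
$$y_1=u_1,\qquad y_2=\frac{\beta z^{-1}}{1-\alpha z^{-1}}\,y_1+(1+\gamma z^{-1})u_2 ,$$
with $0<\alpha<1$, $\beta\neq0$ and $|\gamma|<1$. Let $C$ consist of the samples of $y_1$ received before time $0$. Put $s_k=1$ if $y_1(-k)$ was lost and $s_k=0$ otherwise. The samples $(2,0)$ and $(2,1)$ are adjacent in $\Gamma$, and
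$$f_C\big((2,1),(2,0)\big)=\gamma+\alpha\beta^2\sum_{k\ge1}s_k\alpha^{2(k-1)} .$$

For a fixed pattern, at most one value of $\gamma$ makes this expression vanish. Now let the pattern vary. If $\alpha^2<1/2$, the sums form a Cantor set of dimension $\log2/(2\log(1/\alpha))$. If $\alpha^2\ge1/2$, they fill an interval, and every sufficiently small negative $\gamma$ is cancelled by some pattern.

These systems form only a three-dimensional slice of $\Theta$, so the example alone says nothing about measure in $\Theta$. The next two sections establish the same transition in the full parameter space.

## IV. Granger-faithfulness for observation patterns

### A. Dependence of a test on its pattern

The first result says that remote observations have a uniformly small effect on a test.

**Lemma IV.1 (Locality).** *Let $\theta_0\in\Theta_r$ and let $a,b$ be samples. There is a closed cube $Q\subset\Theta_r$ centered at $\theta_0$ on which all the functions $f_C=f_C(a,b;\cdot)$ are real analytic. For each multi-index $\nu$ there is a constant $L_\nu$ such that, on $Q$,*
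$$|\partial^\nu f_C|\le L_\nu,\qquad |\partial^\nu f_C-\partial^\nu f_{C'}|\le L_\nu r^{2T}$$
*for all $T\geq0$ and all patterns $C,C'$ that omit $a,b$ and agree at the times $|t|\le T$.*

*Proof:* See Appendix A. ∎

The second result identifies the tests that vanish throughout the class. Time invariance ties together the coefficients of infinitely many arrows, and tied parameters can rule out faithfulness altogether [16]. The static argument therefore does not apply directly.

**Proposition IV.2 (Completeness).** *Let $C$ be any pattern and let $a,b\notin C$ be distinct. If they are not $d$-connected given $C$, then $f_C(a,b;\cdot)=0$ on $\Theta$. If they are $d$-connected, this function does not vanish identically on any nonempty open subset of $\Theta$.*

*Proof:* See Appendix B. ∎

### B. Unfaithful LDIMs and their Hausdorff dimension

**Definition 5 (Faithfulness for a family).** An LDIM is *faithful to $G$ for a family $\mathcal C$* of patterns if, for all $C\in\mathcal C$ and all distinct $a,b\notin C$,
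$$f_C(a,b;\theta)\ne0\iff a\text{ and }b\text{ are }d\text{-connected given }C .$$
The set of $\theta\in\Theta$ for which this fails is denoted by $\mathcal U(\mathcal C)$.

**Definition 6 (Entropy).** Let $\mathcal C_T$ be the set of restrictions of the members of a nonempty family $\mathcal C$ to the times $|t|\le T$. The *entropy* of $\mathcal C$ is
$$h(\mathcal C)=\liminf_{T\to\infty}\frac{\log|\mathcal C_T|}{T}.$$

**Theorem IV.3 (Dimension of the unfaithful set).** *For every graph $G$, every nonempty family $\mathcal C$ and every $0<r<1$,*
$$\dim_H\big(\mathcal U(\mathcal C)\cap\Theta_r\big)\le d-1+\frac{h(\mathcal C)}{2\log(1/r)}. \tag{3}$$
*This set has Lebesgue measure zero if $r\le e^{-h(\mathcal C)/2}$. If $\mathcal C$ is a countable union of families of entropy zero, then $\dim_H\mathcal U(\mathcal C)\le d-1$, with no restriction on the memory rate.*

*Proof outline:* Every accidental zero of $f_C$ is a regular zero of $f_C$ or of one of its derivatives. By Lemma IV.1, changing $C$ outside $|t|\le T$ moves such zeros by $O(r^{2T})$. They can therefore be covered by $|\mathcal C_T|$ thin neighborhoods of hypersurfaces. The full proof is in Appendix C.

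**Example IV.4.** The theorem applies to the following families.

1. *The tests of [1].* Let $C$ consist of all negative-time samples and some samples at time $0$. The feedthrough test examines $f_C((j,0),(i,0))$. The delayed test examines $f_{C\setminus\{b\}}((j,0),b)$ for $b=(i,-k)$, $k\ge1$. A feedthrough connecting path lifts to time $0$ in $\Gamma$. A delayed connecting path, which starts with a double-headed link, lifts to a path from $(i,-1)$. The family is countable, so these dependences are all present outside a set of dimension at most $d-1$, even with algebraic loops.

2. *Hidden nodes and finite records.* Countability is preserved if we allow any nodes to be omitted entirely and add all finite patterns. With hidden nodes the filters need not be rational in $\theta$.

3. *Multirate sampling.* Suppose node $j$ is observed at the times $\lfloor k\tau_j+\varphi_j\rfloor$, $k\in\mathbb Z$, for arbitrary real $\tau_j\ge1$ and $0\le\varphi_j<\tau_j$. Its record on $|t|\le T$ is determined by the signs of $O(T^2)$ affine functions of $(\tau_j,\varphi_j)$. Hence $|\mathcal C_T|=O(T^{4n})$, and one exceptional set of dimension at most $d-1$ serves for this uncountable family.

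4. *All patterns.* Here $h=2n\log2$, so almost every system in $\Theta_{2^{-n}}$ is faithful for every conditioning set. For all patterns supported on $t\le0$, the same holds in $\Theta_{2^{-n/2}}$.

**Observation 1.** The degree bounds are required to be positive only for the graphical criterion in Proposition IV.2. For arbitrary degree bounds, the same proof gives (3) for the parameters at which some test vanishes without vanishing on the whole class.

The theorem also provides a detection threshold that is uniform over the family. For samples $a,b$ adjacent in $\Gamma$, define their *margin* as
$$\inf\{|f_C(a,b;\theta)|: C\in\mathcal C,\ a,b\notin C\}.$$

**Corollary IV.5 (Uniform margin).** *If $r\le e^{-h(\mathcal C)/2}$, then for almost every $\theta\in\Theta_r$ every adjacent pair has a positive margin.*

*Proof:* The closure $\overline{\mathcal C}$ in the product topology has the same entropy as $\mathcal C$. Take $\theta\in\Theta_r\setminus\mathcal U(\overline{\mathcal C})$. The members of $\overline{\mathcal C}$ that omit $a,b$ form a compact set. On this set $C\mapsto f_C(a,b;\theta)$ has no zero, and it is continuous by Lemma IV.1. ∎

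## V. Sharpness of the entropy threshold

Suppose that $G$ has a link, of either kind, from node $1$ to node $2$. Let $M$ be one of the following sets of *sensors*:

- $M=\{1\}$;
- a nonempty set of nodes other than $1$ and $2$, each receiving a single-headed link from node $1$.

The rest of the graph is arbitrary. Put $m=|M|$, and let $\mathcal C_M$ be the family of all subsets of $M\times\{t<0\}$. Its entropy is $m\log 2$.

We identify $C\in\mathcal C_M$ with the sequence $(S_1,S_2,\dots)$, where $S_k\subseteq M$ is the set of sensors observed at time $-k$. A *subshift* is a nonempty closed subfamily that is mapped into itself by deleting the first symbol. Examples are $\mathcal C_M$ itself and the records with a bounded number of consecutive losses.

**Theorem V.1 (Exact dimension and threshold).**

*(a) If $r\le2^{-m/2}$, then equality holds in (3) for every subshift $\mathcal C\subseteq\mathcal C_M$.*

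*(b) If $r>2^{-m/2}$, there is a nonempty open set $\mathcal O\subset\Theta_r$ such that every $\theta\in\mathcal O$ satisfies*
$$f_C\big((2,2),(1,0);\theta\big)=0\quad\text{for some }C\in\mathcal C_M ,$$
*although these two samples are adjacent. The parameters for which $C$ can be taken finite are dense in $\mathcal O$.*

*Consequently, for all $0<r<1$,*
$$\dim_H\big(\mathcal U(\mathcal C_M)\cap\Theta_r\big)=\min\Big\{d,\ d-1+\frac{m\log2}{2\log(1/r)}\Big\},$$
*and this set has measure zero if and only if $r\le2^{-m/2}$.*

*Proof outline:* We work near a system with one slow mode. The Riccati maps for the $2^m$ sets of sensors then act on one dominant coordinate almost as affine contractions. Their images are disjoint below the threshold and overlap above it. An invariant cone controls the other coordinates under all small perturbations. The full proof is in Appendix D.

By Lemma IV.1, truncating the pattern in (b) shows that the margin over finite records is zero everywhere on $\mathcal O$. Thus the threshold in Corollary IV.5 is also sharp.

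The offending pattern depends on $\theta$. If a pattern is drawn at random independently of $\theta$, then Fubini's theorem and Theorem IV.3 still give faithfulness almost surely.

## VI. Conclusion

This article studied how far the zero-measure theorem for Granger-faithfulness extends when observations are missing. It holds throughout the parameter space for families of entropy zero, with hidden nodes and algebraic loops allowed. For entropy $h>0$ it holds up to the memory rate $e^{-h/2}$. The sensor configurations of Section V attain both this threshold and the dimension bound. We do not claim that equality holds for every combination of a graph and a family.

## VII. Appendix

We write $\mathbf 1_a$ for the unit vector at the sample $a$. Vectors indexed by $U$ are extended by zero.

### A. Proof of Lemma IV.1

Let $\mathbb A=\{r\le|z|\le1/r\}$. By compactness there are a complex ball $\Omega$ around $\theta_0$ and $c>0$ such that $K(z;\theta)$ is holomorphic and bounded near $\mathbb A\times\Omega$, with Hermitian part at least $cI$.

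For $\sigma\in\mathbb A$, let $K^\sigma$ be the operator with symbol $K(\sigma z)$. Its entries are $K^\sigma_{vw}=\sigma^{t_w-t_v}K_{vw}$. Every compression $K^\sigma_{UU}$ has Hermitian part at least $cI$, so it has an inverse of norm at most $1/c$. This inverse is holomorphic in $(\sigma,\theta)$. Taking $\sigma=1$ in (2) extends $f_C$ holomorphically to $\Omega$, with $|f_C|\le1/c$.

Let $x=(K_{UU})^{-1}\mathbf 1_a$ and $x^\sigma=(K^\sigma_{UU})^{-1}\mathbf 1_a$. Then
$$x^\sigma_w=\sigma^{t_a-t_w}x_w,\qquad (K^\sigma x^\sigma)_w=\sigma^{t_a-t_w}(Kx)_w .$$
For $|\sigma|=1$ these identities follow from conjugation by a diagonal unitary operator. They extend entrywise to $\mathbb A$ by analytic continuation. The choices $\sigma=r$ and $\sigma=1/r$ give
$$\sum_w r^{-2|t_w|}\big(|x_w|^2+|(Kx)_w|^2\big)\le L, \tag{4}$$
with $L$ independent of $C$ and of $\theta\in\Omega$. After enlarging $L$, the same bound holds for $x'=(K_{U'U'})^{-1}\mathbf 1_b$, where $U'$ is the complement of $C'$.

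The identity $K^\top=K$ also holds for complex $\theta$, so $x'^\top Kx=x^\top Kx'$. We have $Kx=\mathbf 1_a$ on $U$ and $Kx'=\mathbf 1_b$ on $U'$. Expanding both sides yields
$$f_C-f_{C'}=x_b-x'_a=\sum_{w\in C\setminus C'}x'_w(Kx)_w-\sum_{w\in C'\setminus C}x_w(Kx')_w .$$
Only times $|t_w|>T$ occur in these sums. By (4) and the Cauchy–Schwarz inequality, $|f_C-f_{C'}|\le2Lr^{2T}$ on $\Omega$. Cauchy's estimates give the bounds on all derivatives on a small real cube around $\theta_0$. ∎

### B. Proof of Proposition IV.2

Write $f=f_C(a,b;\cdot)$. It is real analytic on $\Theta$ by (1) and Lemma IV.1.

*Step 1: if $f$ vanishes on a nonempty open set, it vanishes on $\Theta$.* This requires an argument because algebraic loops can disconnect $\Theta$.

Let $\theta^{(s)}$ be obtained by multiplying each coefficient of $z^{-k}$ by $s^k$. This replaces $z$ by $z/s$, so $\theta^{(s)}\in\Theta$ for $0\le s\le1$. For small $s$ we have a norm-convergent expansion
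$$K(\theta^{(s)})=\sum_{k\geq 0} s^kK_k(\theta).$$
Each $K_k$ is banded and has entries rational in $\theta$. The operator $K_0$ is positive definite and block diagonal in time. The Neumann series for (2) therefore shows that every Taylor coefficient of $s\mapsto f(\theta^{(s)})$ at $0$ is a rational function of $\theta$.

If $f$ vanishes on an open set, it vanishes on a connected component of $\Theta$. That component is invariant under $\theta\mapsto\theta^{(s)}$, so all these rational functions are identically zero. For any $\theta\in\Theta$, analytic continuation along $0\le s\le1$ now gives $f(\theta)=0$.

*Step 2: expansion in walks.* We work near the parameter with $N_{ji}=0$ and all other polynomials equal to $1$. Rescaling the outputs does not affect the vanishing of $f$, so we may assume $F(\infty)=I$. Then $B=I-A$ has a small absolutely summable impulse response, and $B_{vw}=0$ unless $w\to v$ is an arrow of $\Gamma$.

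Let $\Pi$ be the coordinate projection on $U$. Put $x=(K_{UU})^{-1}\mathbf 1_a$ and $\chi=Ax$. The relations $x=\Pi x$ and $\Pi A^\top\chi=\mathbf 1_a$ give
$$x=\mathbf 1_a+\Pi Bx+\Pi B^\top\chi,\qquad \chi=\mathbf 1_a-(I-\Pi)Bx+\Pi B^\top\chi .$$

Iterate these equations. Multiplication by $B$ follows an arrow, and multiplication by $B^\top$ traverses one backward. A forward step can be followed by a backward step only at a sample of $C$, and this contributes a minus sign. The other three transitions occur only in $U$. Hence
$$f=x_b=\sum_{W}(-1)^{\operatorname{col}(W)}\prod_{(w\to v)\in W}B_{vw}, \tag{5}$$
where $W$ runs over the connecting walks from $a$ to $b$ and $\operatorname{col}(W)$ counts colliders. The series converges absolutely.

If there is no connecting walk, then $f$ vanishes on an open set, and Step 1 proves the first assertion.

*Step 3: the leading term.* Suppose that a connecting walk exists, and let $\ell$ be the minimal length. With independent small parameters $\varepsilon_{ji}$, choose
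$$H_{ji}=\frac{\varepsilon_{ji}z^{-\delta_{ji}}}{1-z^{-1}/2}\quad\text{on the links},\qquad F_j^{-1}=1-\frac{\varepsilon_{jj}z^{-1}}{1-z^{-1}/2}.$$
The degree bounds permit this choice. To first order in $\varepsilon$, the entry of $B$ on every arrow from node $i$ to node $j$ is a positive multiple of $\varepsilon_{ji}$.

The part of degree $\ell$ in (5) is thus a sum over shortest connecting walks. Each contributes a positive multiple of a monomial in $\varepsilon$, with sign $(-1)^{\operatorname{col}(W)}$. It suffices to show that the monomial determines $\operatorname{col}(W)$, since then no cancellation is possible.

*Step 4: shortest walks.* The case $\ell=1$ is immediate. If $\ell\ge2$, the endpoints belong to different nodes, since two samples of one node are adjacent.

Call a position a *source* if it is a fork, or an endpoint at which the arrow has its tail. An arrow of $\Gamma$ remains an arrow when its tail is moved earlier or its head is moved later. This gives four properties of a shortest connecting walk.

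1. A node carries at most one collider and at most one fork. Two colliders could be merged into the one that is later in time, and two forks into the earlier one, deleting the segment between them.

2. If a node carries a collider $c$ and a fork or endpoint $g$, then they are consecutive and joined by a self-arrow. Their times differ because only $c$ lies in $C$. If $t_c<t_g$, the arrow entering $c$ from the side away from $g$ could be redirected to $g$, which would shorten the walk. Thus $t_g<t_c$, and the arrow $g\to c$ can replace the segment between them.

3. If a node carries an endpoint $g$ and a fork $g'$, then they are consecutive. If $t_g\le t_{g'}$, the arrow leaving $g'$ on the side away from $g$ could start at $g$, which would shorten the walk. Otherwise $g\leftarrow g'$ can replace the segment.

4. The tail of a self-arrow is a source. Otherwise the walk contains $w\to g\to g'$ with $g,g'$ at one node, and $w\to g'$ is a shortcut.

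All these replacements preserve $d$-connection. By properties 2 and 3, a node with an endpoint cannot carry both a collider and a fork. Together with property 1, this shows that a node with a collider has at most one source.

Let $\Delta_i$ be the number of colliders minus the number of sources at node $i$. The number of heads minus the number of tails at node $i$ equals $2\Delta_i$ plus the number of endpoints there. The monomial therefore determines $\Delta_i$.

By properties 1–4, node $i$ carries a collider exactly when either $\Delta_i=1$, or $\Delta_i=0$ and $\varepsilon_{ii}$ divides the monomial. So the monomial determines the number of colliders. It follows that $f\not\equiv0$, and Step 1 completes the proof. ∎

### C. Proof of Theorem IV.3

Hausdorff dimension is stable under countable unions. We may therefore fix $a,b$ and a cube $Q$ from Lemma IV.1. By Proposition IV.2, we need only bound the union of the zero sets of $f_C$ over the patterns $C\in\mathcal C$ that omit $a,b$ and $d$-connect them. Only these patterns are used below.

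Suppose $f_C(\theta)=0$. By analyticity and Proposition IV.2, some derivative of $f_C$ is nonzero at $\theta$. Write one of minimal order as $\partial_k\partial^\nu f_C$, and put $g_C=\partial^\nu f_C$. For some integer $l\geq1$, the point $\theta$ then belongs to
$$Z_{\nu,k,l}=\{\theta\in Q:\ g_C(\theta)=0\text{ and }|\partial_kg_C(\theta)|\ge2/l\text{ for some }C\}.$$
There are countably many such sets, so we fix $\nu,k,l$.

The derivative bounds in Lemma IV.1 are uniform in $C$. We can thus divide $Q$ into finitely many cubes $Q'$ on which every $\partial_kg_C$ varies by less than $1/l$. Let $\mathcal C'$ consist of the patterns with $|\partial_kg_C|\ge1/l$ throughout $Q'$. Every point of $Z_{\nu,k,l}\cap Q'$ is a zero of $g_C$ for some $C\in\mathcal C'$.

Put $\epsilon=r^{2T}$. For each restriction to $|t|\le T$ that occurs in $\mathcal C'$, choose one representative $C^*\in\mathcal C'$. Lemma IV.1 gives
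$$Z_{\nu,k,l}\cap Q'\subseteq\bigcup_{C^*}\{\theta\in Q':|g_{C^*}(\theta)|\le L_\nu\epsilon\}.$$

Divide $Q'$ into $O(\epsilon^{1-d})$ columns of width at most $\epsilon$, parallel to the $k$th axis. The gradient of $g_{C^*}$ is uniformly bounded and $|\partial_kg_{C^*}|\ge1/l$. Each set in the union therefore meets each column within a height $O(\epsilon)$.

Hence $O(|\mathcal C_T|\epsilon^{1-d})$ cubes of side $\epsilon$ cover $Z_{\nu,k,l}\cap Q'$. The sum of the $s$th powers of their diameters is
$$O\big(|\mathcal C_T|\,r^{2T(s-d+1)}\big).$$
If $s$ exceeds the right side of (3), this tends to zero along a subsequence. This proves (3).

The bound is less than $d$ when $r<e^{-h(\mathcal C)/2}$. The endpoint case and the last assertion follow from (1), using countably many radii. ∎

### D. Proof of Theorem V.1

We use two standard facts.

- **(F1)** Give a subshift of entropy $h$ the metric $\mu^T$, where $0<\mu<1$ and $T$ is the length of the longest common prefix. Its Hausdorff dimension is $h/\log(1/\mu)$ [17].
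- **(F2)** If a subset of $\mathbb R^{d-1}\times\mathbb R$ has a nonempty section of dimension at least $s$ over every point of a ball, then its dimension is at least $d-1+s$ [18, Theorem 7.7].

*Step 1: a family of systems.* Fix $0<\alpha<r$ and put $\lambda=\alpha^2$. In case (a) we have $\lambda<2^{-m}$. In case (b) we choose $\alpha$ so that $\lambda>2^{-m}$. Define $\theta(\beta,\gamma)$ by
$$F_1=\frac{1-(\alpha-\beta)z^{-1}}{1-\alpha z^{-1}},\qquad H_{21}=\frac{\beta z^{-1}}{1-\gamma z^{-1}},\qquad H_{i1}=w_i\quad(i\in M\setminus\{1\}).$$
All other link numerators are $0$, and all other polynomials are $1$. At $\theta_*=\theta(0,0)$ the matrix $K$ is constant and positive definite, so $\theta_*\in\Theta_r$.

For $S\subseteq M$, let $v_S$ be the residual variance of $u_1(t)$ given $y_S(t)$ at $\theta_*$. If $M=\{1\}$, the two values are $1$ and $0$. Otherwise
$$v_S=\Big(1+\sum_{i\in S}w_i^2\Big)^{-1}.$$
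In that case we take the numbers $w_i^2$ to be $\epsilon,2\epsilon,\dots,2^{m-1}\epsilon$. The $2^m$ values $v_S$ then have consecutive gaps $\epsilon+O(\epsilon^2)$.

Let $I_0=(1-\lambda)^{-1}[\min v_S,\max v_S]$. The intervals $\lambda I_0+v_S$ lie in $I_0$ and include its endpoints. For equally spaced $v_S$, they are disjoint if $\lambda<2^{-m}$, and consecutive ones have overlapping interiors if $\lambda>2^{-m}$. Fix $\epsilon$ small enough to preserve the relevant property.

Enlarge $I_0$ slightly at both ends in case (a), and shrink it slightly in case (b). We obtain a compact interval $I$ and $\tau>0$ with the following properties.

- In case (a), the intervals $\lambda I+v_S$ are at least $3\tau$ apart, and their $\tau$-neighborhoods lie in $I$.
- In case (b), for every $p\in I$, some $\lambda I+v_S$ contains $[p-\tau,p+\tau]$.

*Step 2: Riccati maps.* Realize each block $N/D$ with input $x$ by storing past values of $x/D$, as many as the larger of its two degree bounds. For all $\theta$ near $\theta_*$, this gives a realization
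$$\xi(t+1)=\mathsf A\xi(t)+\mathsf Bu(t),\qquad y(t)=\mathsf C\xi(t)+\mathsf Du(t)$$
that is smooth in $\theta$, with $\mathsf D$ invertible. Let $\xi_1$ and $\xi_2$ be the most recent stored values in the blocks $F_1$ and $H_{21}$.

At $\theta_*$ we have $\mathsf C=0$ and $\xi_1(t+1)=\alpha\xi_1(t)+u_1(t)$. The matrix $\mathsf A$ is then block diagonal with companion blocks. It has the simple eigenvalue $\alpha$, and its other eigenvalues are zero.

Observing $y_S(t)$ updates the prediction error covariance of the state by the Kalman recursion
$$R_S(P)=\mathsf AP\mathsf A^\top+\mathsf B\mathsf B^\top-X\big(\mathsf C_SP\mathsf C_S^\top+\mathsf D_S\mathsf D_S^\top\big)^{-1}X^\top .$$
Here $X=\mathsf AP\mathsf C_S^\top+\mathsf B\mathsf D_S^\top$, subscripts select rows, and the last term is absent for $S=\emptyset$.

At $\theta_*$ these maps are affine. Their common linear part $P\mapsto\mathsf AP\mathsf A^\top$ multiplies $P_{11}$ by $\lambda$, and its other eigenvalues are zero. We can therefore choose linear coordinates $(p,q)$ on the symmetric matrices, with $p=P_{11}$, in which
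$$R_S(p,q)=(\lambda p+v_S,\ Jq+q_S)\qquad\text{at }\theta_*. \tag{6}$$
The matrix $J$ is nilpotent, so we can choose a Euclidean norm on $q$ with $\|J\|\le\lambda/2$.

Let $\mathcal B=\{|p|\le\varrho,\ |q|\le\varrho\}$. Take $\varrho$ so large that the interior of $\mathcal B$ contains the images of $\mathcal B$ under (6), the segment $I\times\{0\}$, and the stationary state covariance at $\theta_*$. Put
$$\kappa=\min\Big\{1,\frac{\tau}{8\varrho}\Big\},\qquad 0<\eta\le\min\Big\{\frac\tau2,\frac{\kappa\lambda}8,\frac{1-\lambda}4\Big\}.$$

Choose a convex open neighborhood $\mathcal N$ of $\theta_*$ in $\mathbb R^d$, contained in the cube of Lemma IV.1 for the pair $(2,2),(1,0)$, on which the following hold:

- $\mathsf A$ is stable, and the stationary state covariance lies in $\mathcal B$;
- every $R_S$ is defined on $\mathcal B$ and maps it into itself;
- on $\mathcal B$, the two components of $R_S$ and the four blocks of its derivative are within $\eta$ of those of (6).

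For $\theta\in\mathcal N$, these maps contract the norm $\max\{|p|,|q|\}$ by the factor $\lambda+2\eta<1$.

Let $P_C$ be the error covariance of $\xi(0)$ given $C=(S_1,S_2,\dots)$. Projections on the finite truncations of $C$ converge to the projection on $C$. By contraction,
$$P_C=\lim_{T\to\infty}R_{S_1}\circ\dots\circ R_{S_T}(P),\quad\text{uniformly in }P\in\mathcal B. \tag{7}$$

*Step 3: an invariant cone.* Call a $C^1$ function $\psi$ on $\mathcal B$ *steep* if $\partial_p\psi>0$ and $|\nabla_q\psi|\le\kappa\,\partial_p\psi$ everywhere. For such a function and $\theta\in\mathcal N$, the chain rule gives
$$\partial_p(\psi\circ R_S)\ge(\lambda-2\eta)(\partial_p\psi)\circ R_S,\qquad |\nabla_q(\psi\circ R_S)|\le\Big(\frac{\kappa\lambda}2+2\eta\Big)(\partial_p\psi)\circ R_S. \tag{8}$$
Since $\eta\le\kappa\lambda/8$, the function $\psi\circ R_S$ is again steep.

Integrating along a segment and using $2\kappa\varrho\le\tau/4$, we also obtain
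$$p(P)-p(P')\ge\tau/2\quad\Longrightarrow\quad\psi(P)-\psi(P')\ge\frac\tau4\min_{\mathcal B}\partial_p\psi. \tag{9}$$

*Step 4: the test function.* Write $f_C(\theta)=f_C((2,2),(1,0);\theta)$. The noises at times $t\ge0$ are orthogonal to $\xi(0)$ and to the samples in $C$. Hence $f_C(\theta)=\phi_\theta(P_C)$, where
$$\phi_\theta(P)=\mathsf C_2\mathsf A\big(\mathsf AP\mathsf C_1^\top+\mathsf B\mathsf D_1^\top\big).$$

At $\theta(\beta,\gamma)$ we have
$$y_1(0)=\beta\xi_1(0)+u_1(0),\qquad y_1(1)=\alpha\beta\xi_1(0)+\beta u_1(0)+u_1(1),$$
$$y_2(2)=\beta\big(y_1(1)+\gamma y_1(0)+\gamma^2\xi_2(0)\big)+u_2(2).$$
Therefore
$$\phi_\theta(P)=\beta\big[\beta+\alpha\beta^2p+\gamma(1+\beta^2p)+\beta\gamma^2P_{12}\big].$$
Substituting $\gamma=-\beta-\alpha\beta^2p_0$ gives
$$\frac{\phi_\theta(P)}{\alpha\beta^3}=p-p_0+O(\beta)\quad\text{in }C^1(\mathcal B), \tag{10}$$
uniformly for $p_0$ in a bounded interval. For small $\beta>0$, these parameters lie in $\mathcal N$, and $\phi_\theta$ satisfies the steepness inequalities strictly.

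*Step 5: proof of (b).* Take $p_0$ in the interior of $I$ and fix a small $\beta>0$. By (10), there is an open neighborhood $\mathcal O\subset\mathcal N$ of $\theta(\beta,\gamma)$ on which $\phi_\theta$ is steep and has opposite signs at the ends of $I\times\{0\}$. Fix $\theta\in\mathcal O$.

We claim that if a steep function $\psi$ has a zero $P$ with $p(P)\in I$, then so does $\psi\circ R_S$ for some $S$. Choose $S$ such that $\lambda I+v_S$ contains the $\tau$-neighborhood of $p(P)$. The map $R_S$ sends the two ends of $I\times\{0\}$ to points whose $p$-coordinates lie on opposite sides of $p(P)$, at distance at least $\tau-\eta\ge\tau/2$. By (9), $\psi\circ R_S$ has opposite signs at these ends. This proves the claim.

Starting from $\phi_\theta$, induction produces a sequence $C=(S_1,S_2,\dots)$ such that $\phi_\theta\circ R_{S_1}\circ\dots\circ R_{S_T}$ has a zero in $\mathcal B$ for every $T$. By (7), $f_C(\theta)=0$.

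It remains to prove density. In the family $\theta(\beta,\gamma)$, the processes $y_1$ and $y_M$ do not depend on $\gamma$, and
$$f_C=\beta\sum_{k\ge0}\gamma^kc_k,$$
where $c_k$ is the residual covariance of $y_1(1-k)$ and $y_1(0)$ given $C$. We have $c_1\ge1$ and $|c_k|\le\operatorname{Var}y_1(0)$. If $\beta$ was chosen small enough, then $\partial_\gamma f_C\ge\beta/2$ at the chosen parameter, for every $C$.

By Lemma IV.1 we may shrink $\mathcal O$ so that $\partial_\gamma f_C>0$ on $\mathcal O$ for every $C$. Then $f_C$ changes sign in every neighborhood of each of its zeros. By Lemma IV.1 again, the test given by a sufficiently long finite truncation of $C$ also changes sign in any such ball, and so has a zero there. This proves (b).

*Step 6: proof of (a).* For $\theta\in\mathcal N$, the slab $\mathcal B\cap\{p\in I\}$ is mapped into itself by every $R_S$. By (7) it contains every $P_C$. Consequently, if $C$ and $C'$ have different first symbols, then
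$$|p(P_C)-p(P_{C'})|\ge3\tau-2\eta\ge\tau .$$

Fix a small $\beta>0$, and let $p_0$ run from $\min I-1$ to $\max I+1$. This traces a segment in the coordinate $\gamma$. Let the other $d-1$ coordinates vary in a sufficiently small ball. By (10), we obtain a cylinder in $\mathcal N$ on which $\phi_\theta$ is steep, with $\partial_p\phi_\theta\ge c$ for some $c>0$. Moreover, $\phi_\theta$ is positive on the whole slab at one end of the cylinder and negative on it at the other.

Fix any segment of the cylinder parallel to the $\gamma$-axis. For each $C\in\mathcal C$, choose a zero $\gamma(C)$ of $f_C$ on this segment. Put $\mu=\lambda-2\eta$.

Suppose that the longest common prefix of $C$ and $C'$ has length $T$. Apply (8) and (9) to $\phi_\theta\circ R_{S_1}\circ\dots\circ R_{S_T}$, evaluated at the error covariances of the two remaining sequences. This gives
$$|f_C-f_{C'}|\ge c\tau\mu^T/4$$
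throughout the segment. In particular, $|f_{C'}|\ge c\tau\mu^T/4$ at $\gamma(C)$. The functions $f_{C'}$ are uniformly Lipschitz by Lemma IV.1, so
$$|\gamma(C)-\gamma(C')|\ge c'\mu^T$$
for a constant $c'>0$.

Thus $\gamma(C)\mapsto C$ is a well-defined Lipschitz map onto $\mathcal C$, with the metric of (F1). The unfaithful parameters on the segment therefore form a nonempty set of dimension at least $h(\mathcal C)/\log(1/\mu)$. By (F2),
$$\dim_H\big(\mathcal U(\mathcal C)\cap\Theta_r\big)\ge d-1+\frac{h(\mathcal C)}{\log\big(1/(\alpha^2-2\eta)\big)} .$$
Let $\eta\to0$ and then $\alpha\to r$. Together with (3), this proves (a). The final assertions follow from (a), (b) and Theorem IV.3. ∎
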